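# INDEFINITE TRUST REGION SUBPROBLEMS: A SHORT PROOF OF THE OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stern and Wolkowicz characterized, under a constraint qualification, the global minimizers of a quadratic function subject to upper and lower bounds on a possibly indefinite quadratic form. We give a short, self-contained proof of their theorem in its full generality. The proof uses no Lagrange multiplier rule, second-order necessary condition, convexity theorem, or diagonalization, and it does not ask which bound is active. All three optimality conditions are read off from one inequality, which holds because a parabola turns only once. For finite bounds, the same inequality gives their duality theorem.

**Key words.** indefinite trust region subproblems, global optimality conditions, S-lemma, Lagrangian duality

**AMS subject classifications.** 90C20, 90C26, 90C46

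## 1. Introduction

A trust region method finds its step by minimizing a quadratic model over an ellipsoid. If the form defining the ellipsoid is allowed to be indefinite, and is bounded from both sides, the subproblem becomes

$$
(P)\qquad \begin{array}{ll}\min & \mu(y):=y^tBy-2\psi^ty\\ \text{subject to} & \beta\le y^tCy\le\alpha,\quad y\in\mathbb R^n.\end{array}
$$

Here $B$ and $C$ are arbitrary real symmetric matrices, $\psi\in\mathbb R^n$, and $-\infty\le\beta\le\alpha\le\infty$. The main theorem of Stern and Wolkowicz [12, Theorem 2.1] says that, under a constraint qualification, a feasible point is a global minimizer exactly when some multiplier satisfies three conditions: stationarity, semidefiniteness of the Hessian of the Lagrangian, and complementary slackness with the correct sign. The ellipsoidal case is due to Gay [4] and Sorensen [11]. Moré [7] treated one general quadratic equality or inequality, and Pong and Wolkowicz [10] treated general two-sided quadratic constraints.

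The earlier proofs known to us are of two kinds. The first starts from local optimality theory. The proof in [12] splits into three cases according to which bound, if any, is active. At an active bound, it takes the multiplier and its sign from the Karush–Kuhn–Tucker theorem. It then obtains semidefiniteness in tangent directions from the second-order necessary conditions, in most other directions from chords of the constraint surface, and in the rest by continuity. The continuity argument can be made to cover the tangent directions too. Even this shortened proof depends on the multiplier rule, since the chord argument presupposes stationarity.

The second kind goes through hidden convexity. Ben-Tal and Teboulle [1] assume simultaneous diagonalizability. Flores-Bazán and Opazo [3] handle one equality or inequality by analyzing the joint range of two quadratics and applying a separation theorem. Wang and Xia [14] prove an S-lemma with interval bounds by a case analysis that invokes both Yakubovich's S-lemma [16] and the S-lemma with equality of Xia, Wang, and Sheu [15].

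Our proof needs none of these tools. We keep the value of the constraint as a variable $s\in[\beta,\alpha]$ and prove one inequality in $(x,s)$, Lemma 2.2 below. Varying $x$ gives the first two optimality conditions, and varying $s$ gives the third. Equality constraints, infinite bounds, and interior minimizers are all covered by the same lemma. Its proof uses only the connectedness of intervals and the shape of a quadratic polynomial in one variable.

The contribution is the proof; the statement of Lemma 2.2 follows from [14]–[16]. The closest earlier work is that of Nguyen and Sheu [8]; see also the restatement in [13, Theorem 4 and Lemma 5]. For quadratics $f$ and $g$, with $g$ taking both signs, they show that the S-lemma with equality fails exactly when $\{g=0\}$ separates $\{f<0\}$, and that this forces $g$ to be affine. Step 3 below proves the instance of the latter fact that we need. Step 1 is in the spirit of Yuan's continuity argument [17] (see also [9]), and amounts to the comparison of quotients in the Krein–Šmul'jan theorem on quadratic forms [6]. Restricting two quadratics to a plane or a line is a device of Dines [2] and Hauser [5], and isotropic directions are also avoided by continuity in [12]. What we add is the movement of the slack variable in Step 2, which replaces the case analysis on the bounds, and its combination with the four-point argument of Step 3.

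Section 2 contains the complete proof of the optimality theorem. In §3 we deduce the duality theorem of [12] for finite bounds.

### 1.1. Notations

We write $M\succeq0$ and $M\succ0$ for positive semidefiniteness and positive definiteness. Put

$$
q(x):=x^tCx,\qquad I:=\{s\in\mathbb R:\beta\le s\le\alpha\},
$$

so that $x$ is feasible when $q(x)\in I$. On $\mathbb R^n\times I$ define

$$
g(x,s):=q(x)-s,\qquad L_\lambda(x,s):=\mu(x)-\lambda g(x,s).
$$

For infinite bounds we use the convention $0\cdot(\pm\infty)=0$.

## 2. Optimality conditions

The theorem to be proved is the following.

**THEOREM 2.1** (Stern and Wolkowicz [12]). *Let $y$ be feasible for $(P)$, and consider the following conditions on $\lambda\in\mathbb R$:*

$$
(B-\lambda C)y=\psi, \tag{2.1}
$$

$$
B-\lambda C\succeq0, \tag{2.2}
$$

$$
\lambda(\beta-y^tCy)\ge0\ge\lambda(y^tCy-\alpha). \tag{2.3}
$$

*If some $\lambda$ satisfies (2.1)–(2.3), then $y$ is a global minimizer of $(P)$. It is the only one if, in addition,*

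$$
B-\lambda C\succ0. \tag{2.4}
$$

*Conversely, if $y$ is a global minimizer and*

$$
Cy=0\ \Longrightarrow\ \beta<0<\alpha, \tag{2.5}
$$

*then some $\lambda$ satisfies (2.1)–(2.3).*

The multiplier is supplied by the next lemma.

**LEMMA 2.2.** *Let $m\in\mathbb R$ satisfy $\mu(x)\ge m$ for every feasible $x$, and suppose that $g$ takes both positive and negative values on $\mathbb R^n\times I$. Then there is a $\lambda\in\mathbb R$ such that $L_\lambda\ge m$ on $\mathbb R^n\times I$.*

*Proof.* Suppose instead that

$$
N_\lambda:=\{(x,s)\in\mathbb R^n\times I: L_\lambda(x,s)<m\}
$$

is nonempty for every $\lambda$. Note that $g$ has no zero in $N_\lambda$: if $g(x,s)=0$, then $x$ is feasible and $L_\lambda(x,s)=\mu(x)\ge m$.

*Step 1: two points of opposite sign.* Consider the set of $\lambda$ for which $g>0$ somewhere on $N_\lambda$, and the set of $\lambda$ for which $g<0$ somewhere on $N_\lambda$. A point with $g\ne0$ belongs to $N_\lambda$ for an open half-line of values of $\lambda$, so both sets are open and nonempty. They cover $\mathbb R$, so they meet. Fix $\lambda$ in both. Then $g$ has opposite signs at two points $(x,s)$ and $(z,r)$ of $N_\lambda$.

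*Step 2: adjusting one point.* Label the points so that $\lambda s\le\lambda r$. Moving from $(z,r)$ straight to $(z,s)$ does not increase $L_\lambda$. This segment therefore lies in $N_\lambda$, and $g$ keeps its sign along it. So we may take $r=s$.

We may also assume that $q(z-x)\ne0$. Indeed, $q(x)\neq q(z)$, so there is a vector $e$ with $q(e)\ne0$. For small $\theta\ne0$ we have $q(z+\theta e-x)\ne0$, and replacing $z$ by $z+\theta e$ preserves our strict inequalities.

*Step 3: four points on a line.* On the line through $x$ and $z$, the function $g(\cdot,s)$ is now a polynomial of degree exactly two, with opposite signs at $x$ and $z$. It thus has one zero $u$ between $x$ and $z$, and another zero $w$ outside that segment. The four points occur in the order

$$
x,\ u,\ z,\ w\qquad\text{or}\qquad w,\ x,\ u,\ z.
$$

The function $L_\lambda(\cdot,s)$ is less than $m$ at $x$ and $z$, and at least $m$ at $u$ and $w$. So along the line it goes up, down, up, or else down, up, down. No polynomial of degree at most two does this. □

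*Proof of Theorem 2.1.* Write $H=B-\lambda C$. For $v\in\mathbb R^n$ and $s\in I$, expansion gives

$$
L_\lambda(y+v,s)-\mu(y)=2v^t(Hy-\psi)+v^tHv+\lambda\bigl(s-q(y)\bigr). \tag{2.6}
$$

Conditions (2.1), (2.2), and (2.3) say, respectively, that for all $v$ and $s$ the first term on the right is zero, the second is nonnegative, and the third is nonnegative.

Suppose that they hold and that $y+v$ is feasible. Taking $s=q(y+v)$ gives $\mu(y+v)-\mu(y)\ge v^tHv\ge0$. This proves sufficiency, and also uniqueness under (2.4).

Conversely, let $y$ be a global minimizer satisfying (2.5). Then $g$ takes both signs: if $Cy\ne0$, the function $g(\cdot,q(y))$ vanishes at $y$ with nonzero gradient, and if $Cy=0$, then $g(y,s)=-s$ with $0$ interior to $I$. Lemma 2.2, with $m=\mu(y)$, gives a $\lambda$ for which (2.6) is always nonnegative. Taking $v=0$ yields (2.3). Taking $s=q(y)$ yields $2v^t(Hy-\psi)+v^tHv\ge0$ for all $v$. Small multiples of $\pm v$ show that the linear term vanishes, which is (2.1). What remains is (2.2). □

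*Remark 1.* Condition (2.5) served only to show that $g$ takes both signs. It can therefore be replaced by the weaker condition

$$
\inf_{x\in\mathbb R^n} q(x)<\alpha\quad\text{and}\quad \sup_{x\in\mathbb R^n} q(x)>\beta, \tag{2.7}
$$

which is the Slater-type condition of [14], [15]. For a feasible problem it holds whenever $C$ is indefinite. Some qualification is needed, as noted in [12]: for $n=1$, $B=0$, $C=\psi=1$, and $\alpha=\beta=0$, the minimizer $y=0$ cannot satisfy (2.1).

*Remark 2.* The proof of Lemma 2.2 also applies to $q(x)=x^tCx+2c^tx+d$, provided that $C\ne0$. In Step 2, choose $e$ with $e^tCe\ne0$ and arrange that $(z-x)^tC(z-x)\ne0$. For nonaffine constraints satisfying (2.7), this proves the S-lemmas with inequality, with equality, and with interval bounds all at once.

## 3. A general dual program

In this section $\alpha$ and $\beta$ are finite, and $\mu^*$ is the infimum in $(P)$. For $\nu,\omega\le0$, the Lagrange dual functional of [12, §5] is

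$$
\phi(\nu,\omega):=\inf_{x\in\mathbb R^n}\bigl\{\mu(x)+\nu(\alpha-q(x))+\omega(q(x)-\beta)\bigr\}. \tag{3.1}
$$

As an infimum of affine functions, it is concave. When $B-\nu C+\omega C\succ0$, completing the square shows that it equals

$$
h(\nu,\omega):=\nu\alpha-\omega\beta-\psi^t(B-\nu C+\omega C)^{-1}\psi.
$$

To $\lambda\in\mathbb R$ we attach the pair $p(\lambda):=(\min\{\lambda,0\},\min\{-\lambda,0\})$, whose entries $\nu,\omega$ satisfy $\nu-\omega=\lambda$.

Under hypothesis (a), the next result is [12, Theorem 5.1]. For the absence of a duality gap without attainment of $\mu^*$, compare [10], [14], [15].

**THEOREM 3.1.** *Let $\alpha$ and $\beta$ be finite, and assume one of the following.*

(a) *A feasible point $y$ and a multiplier $\lambda^*$ satisfy (2.1)–(2.3).*

(b) *The value $\mu^*$ is finite and (2.7) holds. In this case, let $\lambda^*$ be given by Lemma 2.2 with $m=\mu^*$.*

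*Then*

$$
\mu^*=\max_{\nu,\omega\le0}\phi(\nu,\omega), \tag{3.2}
$$

*and $p(\lambda^*)$ is a maximizer. If $B-\hat\lambda C\succ0$ for some $\hat\lambda\in\mathbb R$, then also*

$$
\mu^*=\sup\{h(\nu,\omega):\ \nu,\omega\le0,\ B-\nu C+\omega C\succ0\}. \tag{3.3}
$$

*Proof.* Restricting (3.1) to feasible $x$ shows that $\phi\le\mu^*$. On the other hand, $L_{\lambda^*}\ge\mu^*$ on $\mathbb R^n\times I$, by (2.6) in case (a) and by the choice of $\lambda^*$ in case (b). At $p(\lambda^*)$, the function minimized in (3.1) is $L_{\lambda^*}(\cdot,\alpha)$ or $L_{\lambda^*}(\cdot,\beta)$. Hence $\phi(p(\lambda^*))\ge\mu^*$, which proves (3.2).

Since that quadratic function is bounded below, $B-\lambda^*C\succeq0$. For $0<\theta\le1$, the pair $p_\theta:=(1-\theta)p(\lambda^*)+\theta p(\hat\lambda)$ is therefore admissible in (3.3). By concavity,

$$
\mu^*\ge h(p_\theta)=\phi(p_\theta)\ge(1-\theta)\mu^*+\theta h(p(\hat\lambda)).
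$$

Letting $\theta\downarrow0$ gives (3.3). □
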